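# Matching Bounds on the Value of Prior in Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the Bayes regret of online learning to rank with beta priors from above and below, in three click models. In the document-based and cascade models, we determine the worst-case optimal regret up to an absolute constant, at every horizon and every sufficiently large prior strength. In the dependent click model, where order matters and examination is hidden, we remove a factor exponential in the list length from existing bounds and find the optimal rate up to logarithms. This rate depends on the satisfaction probabilities only through their sum, and it can decrease as the list grows.

## 1 INTRODUCTION

In *online learning to rank (OLTR)*, an agent shows $K$ out of $L$ items in each of $n$ rounds and learns from clicks. Early exploration is costly, and a prior obtained offline can reduce this cost. Kveton, Meshi, Qin, and Zoghi (2022) studied independent priors $\mathrm{Beta}(\alpha_i,\beta_i)$ with *strengths* $\nu_i=\alpha_i+\beta_i$. In the *document-based click model (DCTR)* and the *cascade model (CM)*, they bounded the Bayes regret of BayesUCB and Thompson sampling by

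$$\sqrt{2KLn\log n}\,\sqrt{\log\Big(1+\frac nL\sum_{i}\frac1{\nu_i}\Big)}+2L. \tag{1}$$

Their extension to the *dependent click model (DCM)* has an extra factor that is exponential in $K$. They gave no lower bound. Later work removed $\sqrt K$ in the CM without using the prior (Vial et al., 2022), and obtained $O(\log^2 n)$ Bayes regret for $K=1$ (Atsidakou et al., 2023). We make three contributions.

First, we improve (1) by retuning BayesUCB. Let $\ell=\log(eL/K)$. For a fixed prior, our bound is $O(\log^2 n)$. Over all beta priors, its leading term is at most $\sqrt{KLn/\ell}$ in the DCTR and $\sqrt{Ln/\ell}$ in the CM, up to a constant. Both are below the minimax rates when $L\gg K$.

Second, we give an algorithm for the DCM. Let $V$ be the sum of the satisfaction probabilities and $\nu$ be the smallest strength. Up to logarithms, the leading term of its regret is

$$\min\{V,\sqrt V\}\cdot\min\big\{n/\sqrt\nu,\ \sqrt{nL/K}\big\},$$

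provided that no single position is almost certain to satisfy the user.

Finally, we prove finite-time lower bounds for all policies. They match our upper bounds up to constants in the DCTR and CM, and up to logarithms in the DCM.

## 2 SETTING

We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$. The standard normal density, distribution function, and upper tail are $\varphi$, $\Phi$, and $\bar\Phi$. We use without comment that for $z\ge0$,
$$\varphi(z)/\bar\Phi(z)\asymp 1+z\asymp\sqrt{\log(e/\bar\Phi(z))}.$$

There are $L>K$ items, with independent attraction probabilities $\theta_i\sim\mathrm{Beta}(\alpha_i,\beta_i)$. Their sorted values are $\theta_{(1)}>\dots>\theta_{(L)}$. In round $t$, the agent shows a list $I_t$ of $K$ items, and item $i$ is attractive with probability $\theta_i$, independently across items and rounds. A click model determines the feedback and the mean reward $\mu_I$ of list $I$. In all our models, the list $I_*$ of the $K$ best items in decreasing order is optimal. The *Bayes regret* is $R(n)=\mathbb E\sum_{t=1}^n(\mu_{I_*}-\mu_{I_t})$.

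Let $b_i=\alpha_i\beta_i/(\nu_i+1)$, so that the prior standard deviation is $\sqrt{b_i}/\nu_i$ and $b_i\le\min\{\alpha_i,\beta_i\}$. We call item $i$ *regular* if $\alpha_i,\beta_i\ge1$.

For $p\in(0,1]$ and $l=\log(e/p)$, define

$$F(p,x)=\begin{cases}x\min\{l,\log(e/x)\}/\sqrt l, & 0<x\le1,\\[2pt] \log(ex)/\sqrt l+p\sqrt l\,\log^2x, & x\ge1.\end{cases}$$

Here $p$ is an item's share of the rounds, and $x=np/\nu$ compares its online data to its prior strength.

## 3 ALGORITHMS

Our first algorithm is a variant of BayesUCB (Kaufmann et al., 2012). Set $\delta_i=\min\{\nu_i/n,1/4\}$ for regular items and $\delta_i=1/(4n)$ for the others. The upper $\delta$-quantile of a distribution is the point exceeded with probability $\delta$.

**Algorithm 1 (DCTR and CM).** In each round:

1. Let the index of item $i$ be the smaller of the upper $\delta_i$-quantile of its posterior and the upper $2\delta_i$-quantile of its prior.
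2. Select the $K$ largest indices, breaking ties by a fixed order of the items.
3. Show these items in uniformly random order, and update the posteriors of the examined items.

In the DCM, the agent does not know which items were examined. Treating all positions up to the last click as observed is biased. For example, if $K=2$ and the first item is always clicked, the second is recorded only when it is clicked. We instead estimate the number of examinations, using the satisfaction probabilities $v_k$ of Section 6.1.

Let $\Lambda=\log(enL)$ and $\rho(y,N)=6(\sqrt{yN\Lambda}+\Lambda)$. Let $P_i$ be the closed interval that leaves prior mass $1/(2nK)$ of $\theta_i$ in each tail.

**Algorithm 2 (DCM).** Start with $N_i=S_i=\hat E_i=0$. In each round:

1. Let $\underline\theta_i$ and $\overline\theta_i$ be the smallest and largest $y\in P_i$ with $|S_i-y\hat E_i|\le2\rho(y,N_i)$. If there is no such $y$, use the endpoints of $P_i$.
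2. Select the $K$ items with the largest $\overline\theta_i$, and show them in decreasing order of $\underline\theta_i$.
3. Observe the clicks $C_1,\dots,C_K$. For the item $i$ at position $k$, add $1$ to $N_i$, add $C_k$ to $S_i$, and add $1-\sum_{j<k}v_jC_j$ to $\hat E_i$.

Selection is optimistic and ordering is pessimistic. This keeps poorly known items in the positions where mistakes are cheapest.

## 4 DOCUMENT-BASED CLICK MODEL

### 4.1 Click Model

Every displayed item is examined, and the attractive ones are clicked. The reward is the number of clicks, so $\mu_I=\sum_{i\in I}\theta_i$.

### 4.2 Regret Bound

Technical lemmas are in Appendix A.

**Theorem 1.** *There exist $p_i\in[K/L,1]$ with $\sum_ip_i\le3K$ such that the regret of Algorithm 1 in the DCTR satisfies*

$$R(n)\lesssim\sum_{i\text{ regular}}\big(\sqrt{b_i}+\ell^2\big)F\Big(p_i,\frac{np_i}{\nu_i}\Big)+\sum_{i\text{ not regular}}\log^2(en). \tag{2}$$

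**Corollary 2.** *If all items are regular, $\nu_i=\nu$, and $b_i\le b$, then*

$$R(n)\lesssim L\big(\sqrt b+\ell^2\big)F\Big(\frac KL,\frac{nK}{L\nu}\Big). \tag{3}$$

*For arbitrary beta priors, $R(n)\lesssim\sqrt{KLn/\ell}+L\ell^2\log^2(en)$.*

*Proof.* The first claim follows from Lemma 9. For the second, use $F(p,x)\lesssim\sqrt{x/l}$ in the terms with $\sqrt{b_i}$, and $F\lesssim\log^2(en)$ in the terms with $\ell^2$. If $p_i=t_iK/L$, then $\ell\le t_i\log(e/p_i)$. Hence $\sqrt{p_i/\log(e/p_i)}\le t_i\sqrt{K/(L\ell)}$, and $\sum_it_i\le3L$. □

To compare with (1), note that $F(p,x)\lesssim\min\{\sqrt x,x\sqrt l\}$ and $pl\le1$. By the Cauchy–Schwarz inequality, the terms with $\sqrt{b_i}$ in (2) sum to at most a constant times
$$\sqrt{KLn\min\Big\{1,\frac nL\sum_i\frac1{\nu_i}\Big\}}.$$
This is smaller than (1) by a factor of order at least $\sqrt{\log n}$. The gain is polynomial away from $\nu\approx nK/L$. For large $\nu\ge n$, the rate $n\sqrt{KL\log n/\nu}$ becomes $nK\sqrt{\ell/\nu}$. For fixed $\nu$, the growth $\sqrt n\log n$ becomes $\log^2n$.

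### 4.3 Proof of Theorem 1

We prove a statement that also covers the CM. Fix $\kappa\ge1$ and let

$$a_i=\min\{b_i,\nu_i/\kappa\},\qquad \psi(u)=\arcsin\sqrt u,\qquad \omega(u)=\min\{\sqrt{u(1-u)},\kappa^{-1/2}\}.$$

The function $\omega$ is 1-Lipschitz in $\psi(u)$. In each round, match every $i\in I_t\setminus I_*$ to a distinct $j\in I_*\setminus I_t$, by a rule that ignores the display order. Let $d=\psi(\theta_j)-\psi(\theta_i)$ and $\xi_{i,t}=\omega(\theta_i)d+d^2$. Let $O_{i,t}$ indicate that $i$ is examined. We show that

$$\mathbb E\sum_t\sum_{i\in I_t\setminus I_*}O_{i,t}\,\xi_{i,t}\ \lesssim\ \text{the right side of (2), with $a_i$ in place of $b_i$}. \tag{4}$$

Theorem 1 is the case $\kappa=1$, because Taylor's theorem for $\sin^2$ gives

$$\theta_j-\theta_i\le2\sqrt{\theta_i(1-\theta_i)}\,d+d^2. \tag{5}$$

**Step 1: Thresholds.** Draw in advance, for each item, the attractions that its successive examinations will reveal. Let $U_i(s)$ be its index after $s$ examinations, and $\Gamma_i=\min_{s<n}U_i(s)$. Let $J$ be the top $K$ items by $\Gamma$, with ties broken as in the algorithm. Set

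$$p_i=\max\{K/L,\ \mathbb P(i\in I_*),\ \mathbb P(i\in J)\},$$

so that $\sum_ip_i\le3K$.

Let $\lambda_i$ and $\lambda_i^*$ be the $K$-th largest of $(\Gamma_j)_{j\ne i}$ and $(\theta_j)_{j\ne i}$, respectively. Let $\mathcal E_i$ be the event that fewer than $K$ of $(\Gamma_j)_{j\neq i}$ beat $U_i(0)$, under the same tie rule. These three objects are independent of item $i$. Since $U_i(s)\le U_i(0)$, item $i$ is displayed only on $\mathcal E_i$. Any displayed index is at least the $K$-th largest $\Gamma$, and so at least every $\lambda_j$.

Let $q_i$ be the prior mass of item $i$ above $\lambda_i$. On $\mathcal E_i$, we have $\lambda_i\le U_i(0)$ and thus $q_i\ge2\delta_i$. On this event, $i\in J$ whenever $\Gamma_i>\lambda_i$ or $\Gamma_i=U_i(0)$. By Lemma 7(a), this has conditional probability at least $q_i-\delta_i\ge q_i/2$. Therefore

$$\mathbb E[q_i\mathbb 1\{\mathcal E_i\}]\le2p_i,\qquad \mathbb P(\mathcal E_i)\le p_i/\delta_i. \tag{6}$$

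**Step 2: Charging.** Define

$$D_{i,s}=\psi(U_i(s))-\psi(\theta_i),\quad \Delta_i=\psi(\lambda_i^*)-\psi(\theta_i),\quad W_j=\big(\psi(\theta_j)-\psi(\max\{\Gamma_j,\lambda_j\})\big)_+.$$

Consider a matched pair where $i$ has $s$ earlier examinations. Then $0<\Delta_i\le d$. Since $U_i(s)\ge\max\{\Gamma_j,\lambda_j\}$, either $D_{i,s}\ge d/2$ or $W_j\ge d/2$. Charge $\xi_{i,t}$ to $(i,s)$ in the first case, and to $j$ in the second. In (4), each $(i,s)$ is charged at most once and each $j$ at most $n$ times. So the sum in (4) is at most a constant times $\sum_i(M_i+X_i)$, where

$$M_i=n\big(\omega(\theta_i)W_i+W_i^2\big)\mathbb 1\{i\in I_*\},$$

$$X_i=\sum_{s<n}\big(\omega(\theta_i)D_{i,s}+D_{i,s}^2\big)\mathbb 1\{\mathcal E_i,\ 0<\Delta_i\le2D_{i,s},\ U_i(s)\ge\lambda_i\}.$$

Lemma 8 handles the items that are not regular. Fix a regular item and drop its subscript. As in Lemma 6, write $\theta=\Theta(Z)$ with $Z$ standard normal, and let $B(z)=\sqrt a+1+|z|$. Let

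$$\zeta=\Theta^{-1}(\lambda),\quad z^*=\Theta^{-1}(\lambda^*),\quad x=\frac{np}\nu,\quad l=\log\frac ep,\quad c=\log\frac1\delta,\quad m=\min\{l,c\},$$

and $F=F(p,x)$. Since $l,c\ge1$,

$$\max\{l,c\}\le m(1+|l-c|). \tag{7}$$

It remains to bound $\mathbb EM$ and $\mathbb EX$ by a constant times $(\sqrt a+l^2)F$.

**Step 3: Missed optimal items.** Let $\zeta'=\Theta^{-1}(\max\{\Gamma,\lambda\})$. By Lemma 6(a, b), when $W>0$,

$$\nu(\omega(\theta)W+W^2)\le(B(Z)+Z-\zeta')(Z-\zeta')\lesssim\int_{\zeta'}^ZB(z)\,dz.$$

The last step holds because the average of $|z|$ over an interval is comparable to its maximum. Thus $\mathbb EM\lesssim\frac n\nu\int Bh$, where $h(z)=\mathbb P(i\in I_*,\ \zeta'<z<Z)$.

We always have $h(z)\le\min\{p,\bar\Phi(z)\}$. If $\bar\Phi(z)\ge2\delta$, then $\zeta<z$ implies $\mathcal E$. In this case, Lemma 7(a), independence, and (6) give $h(z)\le2\delta\Phi(z)\min\{1,2p/\bar\Phi(z)\}$. So for all $z$,

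$$h(z)\lesssim\Phi(z)\min\{p,\ \delta,\ \bar\Phi(z),\ p\delta/\bar\Phi(z)\}.$$

For $z\ge0$, substitute $y=\log(e/\bar\Phi(z))$, and let $A$ be the interval between $l$ and $c$. Then

$$\int_0^\infty Bh\lesssim\min\{p,\delta\}\int_1^\infty\big(\sqrt{a/y}+1\big)e^{-\mathrm{dist}(y,A)}dy\lesssim\min\{p,\delta\}(1+|l-c|)\big(\sqrt{a/l}+1\big).$$

Here $\int_Ay^{-1/2}dy\le2|l-c|/\sqrt l$. The two tails contribute $O(\sqrt{a/m}+1)$, which we bound by (7). The range $z<0$ contributes $O(p\delta(\sqrt a+1))$, which is absorbed because $\max\{p,\delta\}\le e^{1-m}$.

If $\delta=\nu/n$, then $\frac n\nu\min\{p,\delta\}=\min\{x,1\}$ and $l-c=\log(e/x)$. Otherwise, $c=\log4$ and $x<4p$, so $F\asymp x\sqrt l$. In both cases, $\mathbb EM\lesssim(\sqrt a+\sqrt l)F$.

**Step 4: Exploration.** Lemma 6(a), applied to the posterior, gives $\sqrt{\nu+s}\,D_s\le\sqrt{2c}+|Z_s|$. Here $Z_s$ is standard normal and independent of the other items. If $\nu/n>1/4$, this and (6) yield $\mathbb EX\lesssim(\sqrt a+1)x\lesssim(\sqrt a+1)F$.

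Now let $\delta=\nu/n$, $r=\min\{1,x\}$, and $g=1+(\log x)_+$. The definitions, (6), and (7) give

$$\mathbb P(\mathcal E)\le r,\qquad c\le g+m,\qquad p\asymp re^{-m},\qquad F_0:=\frac{rg}{\sqrt m}+p\sqrt m\,g^2\lesssim F. \tag{8}$$

*Large deviations.* We have $\mathbb P(|Z_s|>2\sqrt c)\le2\delta^2$. By the Cauchy–Schwarz inequality, the terms with $|Z_s|>2\sqrt c$ contribute at most a constant times $r\delta c(\sqrt a+1)\sqrt{n/\nu}\lesssim(\sqrt a+1)F_0$. All other nonzero terms satisfy

$$D_s\le w_s:=4\sqrt{c/(\nu+s)},\qquad \nu+s\le64c/\Delta^2.$$

*Quadratic terms.* The sum of $w_s^2$ over these $s$ is at most a constant times $c+c\,(\log\frac{64c}{\nu\Delta^2})_+$. By Lemma 6(d), its mean given the other items is $O(c\log(ec))$. Since $\log(eg)\le l+pg$, the contribution is of order at most

$$rc\log(ec)\lesssim r(m^{3/2}+gl+pg^2)\lesssim l^2F_0.$$

*Linear terms.* Write $\omega=\omega(\theta)$. The sum of $\omega w_s$ is at most a constant times $\omega\min\{c/\Delta,\sqrt{cn}\}$. Integrate Lemma 6(c) over $[Z,Z+y]$, where $y=\min\{1,z^*-Z\}$. This gives $\Delta\gtrsim y(\omega-\Delta)/B(Z)$, so $\omega/\Delta\lesssim B(Z)/y$. Also $\omega\sqrt n\le B(Z)/\sqrt\delta$. Hence the linear terms sum to at most a constant times

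$$cB(Z)+cB(Z)H(z^*-Z),\qquad H(y)=\min\{1/y,\delta^{-1/2}\}\mathbb 1\{0<y\le1\}. \tag{9}$$

We start with the second term of (9). For $y\in[0,1]$,

$$(B\varphi)(z^*-y)\lesssim(\sqrt a+1)e^{-m}+(\sqrt a+\sqrt m)\sqrt m\,e^{3y\sqrt m}\,\bar\Phi(z^*).$$

The first summand covers $z^*>1+2\sqrt m$, and the second covers all other $z^*$. We have $\mathbb P(\mathcal E)e^{-m}\lesssim p$ and $\mathbb E\bar\Phi(z^*)=\mathbb P(i\in I_*)\le p$. Moreover, $\int H(y)e^{3y\sqrt m}dy\lesssim c+e^{3\sqrt m}$, because $e^{3y\sqrt m}\le1+ye^{3\sqrt m}$. By (8), the mean of the second term on $\mathcal E$ is of order at most

$$(\sqrt a+\sqrt m)\,p\sqrt m\,c\,(c+e^{3\sqrt m})\lesssim(\sqrt a+\sqrt m)F_0.$$

If $b<16m$, the first term of (9) contributes $O(rc\sqrt m)\lesssim l^2F_0$, and we are done. Otherwise, let $\mathcal T=\{|Z|\le\sqrt m/4,\ \zeta\ge\sqrt m/2\}$. By (6) and (8), the mean of the first term on $\mathcal E\setminus\mathcal T$ is of order at most

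$$c(\sqrt a+1)\big(re^{-m/32}+p/\bar\Phi(\sqrt m/2)\big)\lesssim(\sqrt a+1)F_0.$$

On $\mathcal T$, we bound the linear terms directly instead of using (9). By Lemma 6(e), $\psi(\lambda)-\psi(\theta)\ge\varepsilon$ for some $\varepsilon\asymp\sqrt{m/\nu}\le 1$. Lemma 7(b) and (6) give

$$\mathbb P(\mathcal E,\ \mathcal T,\ U(s)\ge\lambda)\le r\min\{1,3e^{g-s\varepsilon^2/2}\}.$$

Let $S=\lceil4g/\varepsilon^2\rceil\asymp g\nu/m$. Since $w_s$ decreases and $c\le g+m$,

$$\sum_sw_s\min\{1,3e^{g-s\varepsilon^2/2}\}\lesssim\sum_{s<S}w_s\lesssim S\sqrt{\frac c{\nu+S}}\lesssim g\sqrt{\frac\nu m}.$$

On $\mathcal T$, we also have $\omega\lesssim(\sqrt a+\sqrt m)/\sqrt\nu$. So this last contribution is $O((\sqrt a+\sqrt m)F_0)$, which proves (4). □

## 5 CASCADE MODEL

### 5.1 Click Model

The user scans the list from the top, clicks on the first attractive item, and leaves. The reward indicates a click, so $\mu_I=1-\prod_{i\in I}(1-\theta_i)$.

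### 5.2 Regret Bound

**Theorem 3.** *In the CM, Algorithm 1 satisfies (2) with $\min\{b_i,\nu_i/K\}$ in place of $b_i$, and (3) with $\min\{b,\nu/K\}$ in place of $b$. For arbitrary beta priors,*

$$R(n)\lesssim\sqrt{Ln/\ell}+L\ell^2\log^2(en).$$

The leading term is smaller than in the DCTR by $\sqrt K$, whereas (1) is the same in both models.

### 5.3 Proof of Theorem 3

Condition on $\theta$ and the history, which fixes the displayed set but not its order. Let $\theta_i'=\theta_j$ if $i$ is matched to $j$, and $\theta_i'=\theta_i$ otherwise. Differentiating along the segment from $\theta$ to $\theta'$ gives

$$\mu_{I_*}-\mu_{I_t}=\sum_{i\in I_t\setminus I_*}(\theta_i'-\theta_i)\int_0^1\prod_{h\in I_t\setminus\{i\}}\big(1-(1-y)\theta_h-y\theta_h'\big)\,dy.$$

Since $\theta_h'\ge\max\{\theta_h,\theta_{(K)}\}$, each factor is at most $(1-\theta_h/2)(1-y\theta_{(K)}/2)$. Under a random order, item $i$ is examined with probability

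$$o_i=\int_0^1\prod_{h\in I_t\setminus\{i\}}(1-y\theta_h)\,dy\ge\frac12\prod_{h\in I_t\setminus\{i\}}(1-\theta_h/2).$$

So the first integral is at most $2o_i\min\{1,2/(K\theta_{(K)})\}$. By (5) and $\theta_i\le\theta_{(K)}$, the regret of the round is at most $6\sum_io_i\xi_{i,t}$, with $\kappa=K$. Now apply (4) and repeat the proof of Corollary 2. □

## 6 DEPENDENT CLICK MODEL

### 6.1 Click Model

The user scans from the top and clicks on attractive items. After a click at position $k$, the user leaves satisfied with probability $v_k$ and continues otherwise. We assume that $1\ge v_1\ge\dots\ge v_K\ge v_{K+1}=0$ are known. Only clicks are observed. The reward is satisfaction, so $\mu_I=1-\prod_k(1-v_k\theta_{I(k)})$.

The CM is the case $v_k=1$. The DCTR is the limit $v_k=\epsilon\to0$, with rewards divided by $\epsilon$.

### 6.2 Regret Bound

Let $V=\sum_kv_k$, $V_*=\min\{V,\sqrt V\}$, and $\eta=1-v_1\max_i\max P_i$.

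**Theorem 4.** *For any beta priors with $\nu_i\ge\nu$, the regret of Algorithm 2 in the DCM satisfies*

$$R(n)\lesssim\frac{\Lambda^3}{\eta}\left(V_*\min\Big\{\frac n{\sqrt\nu},\sqrt{\frac{nL}K}\Big\}+\frac{VL}K\right).$$

Corollary 3 of Kveton et al. (2022) is of order $(1-\theta_{\rm UCB})^{-(K-1)}\sum_k(v_k-v_{k+1})\sqrt{kLn}$, up to logarithmic terms, where $\theta_{\rm UCB}$ is a prior upper bound on the attractions. Theorem 4 replaces the exponential factor by $1/\eta$, which is at most $2$ when $v_1\le1/2$ or all $P_i\subseteq[0,1/2]$.

The remaining factor also improves. For $v_k=1/(2k)$, the earlier bound is $\sqrt{Ln}$ times an exponential in $K$, while our leading term is $\tilde O(\sqrt{Ln/K})$. With $P_i=[0,1]$, the proof also gives the $\sqrt{nL/K}$ bound for every fixed $\theta$, with $\eta=1-v_1\theta_{(1)}$.

### 6.3 Proof of Theorem 4

**Step 1: Confidence intervals.** Condition on $\theta$. Position $k$ is examined with probability $o_k=\prod_{j<k}(1-v_j\theta_{I_t(j)})$. Given the past, $C_k$ has mean $o_k\theta_{I_t(k)}$. By telescoping, $1-\sum_{j<k}v_jC_j$ has mean $o_k$. Let $E_i$ be the sum of the examination probabilities of item $i$ over its past displays.

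For $\sum_jv_jC_j$ to exceed $y$, the user must continue past clicks whose $v_j$ sum to more than $y-1$. This has probability at most $e^{1-y}$. So for $m\ge2$, the increments of $\hat E_i-E_i$ have conditional $m$-th absolute moments at most $e\,m!$. Those of $S_i-\theta_iE_i$ have moments at most $\theta_i$. Apply Bernstein's martingale inequality at level $e^{-3\Lambda}$, with a union bound over $i$ and $N_i$. With probability at least $1-1/(nL)$, in all rounds,

$$|S_i-\theta_iE_i|\le\rho(\theta_i,N_i),\qquad|\hat E_i-E_i|\le\rho(1,N_i).$$

Assume this, and that $\theta_i\in P_i$ for all $i$. The regret of a round is at most $V$, so the complementary event costs at most $2VL/K$.

Since $y\rho(1,N)\le\rho(y,N)$, the value $\theta_i$ passes the test in the algorithm. Any $y$ that passes satisfies $|y-\theta_i|E_i\le3\rho(y,N_i)+\rho(\theta_i,N_i)$. Thus $(\overline\theta_i-\underline\theta_i)E_i\le8\rho(\overline\theta_i,N_i)$. As $\rho(y,N)/y$ decreases in $y$,

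$$\overline\theta_i\ge y\quad\Longrightarrow\quad y-\underline\theta_i\le\min\{1,\ 8\rho(y,N_i)/E_i\}. \tag{10}$$

**Step 2: Linearization.** Let $y_k=\gamma\theta_{(k)}$, where $\gamma\le1$ is the largest number with $\sum_kv_ky_k\le\Lambda$. By the Cauchy–Schwarz inequality,

$$\sum_kv_k\sqrt{y_k}\le\min\{V,\sqrt{V\Lambda}\}\le V_*\sqrt\Lambda. \tag{11}$$

If $\gamma<1$, then $V\ge1$ and $\prod_k(1-v_ky_k)\le1/n$. Let $Q_t=1-\mu_{I_t}$ and $g_{k,t}=(y_k-\theta_{I_t(k)})_+$. For any $\gamma$,

$$\mu_{I_*}-\mu_{I_t}\le Q_t\Big(1-\prod_k\frac{1-v_ky_k}{1-v_k\theta_{I_t(k)}}\Big)+\frac Vn\le\frac{Q_t}\eta\sum_kv_kg_{k,t}+\frac Vn. \tag{12}$$

Every position is examined with probability at least $Q_t$. So a round that carries little information also has little regret. To use this, note that for any set of rounds $A$ and any $u\ge1$, comparison with an integral gives

$$\sum_{t\in A}Q_t\min\Big\{1,\frac u{\sum_{s\in A,\,s<t}Q_s}\Big\}\lesssim u\Lambda. \tag{13}$$

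**Step 3: One position.** Call item $i$ a *witness* for position $k$ if it is displayed at position $k$ or later and $\overline\theta_i\ge y_k$. The list is sorted by lower bounds, so $\theta_{I_t(k)}\ge\underline\theta_i$. Hence (10), with $y=y_k$, bounds $g_{k,t}$ through any witness. There are two kinds of rounds.

*All of the $k$ best items are displayed.* Then one of them is a witness, and its $E_i$ is at least the sum of $Q_s$ over earlier rounds of this kind. By (13), these rounds contribute $O(\Lambda\rho(y_k,n))$ to $\sum_tQ_tg_{k,t}$.

*One of the $k$ best items is missing.* Then every displayed item has $\overline\theta_i\ge\theta_{(k)}$, so there are $K-k+1$ witnesses. Average (10) over them, and apply (13) to the displays of each item. The final counts $N_i$ sum to $nK$, and $\rho$ is concave in $N$. So these rounds contribute at most a constant times

$$\frac\Lambda{K-k+1}\sum_i\rho(y_k,N_i)\le\frac{\Lambda L}{K-k+1}\,\rho(y_k,nK/L).$$

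**Step 4: All positions.** The sequence $v_k\rho(y_k,nK/L)$ is nonincreasing in $k$, while $1/(K-k+1)$ increases. By Chebyshev's sum inequality and (11),

$$\sum_{t,k}Q_tv_kg_{k,t}\lesssim\Lambda\sum_kv_k\rho(y_k,n)+\frac{\Lambda^2L}K\sum_kv_k\rho(y_k,nK/L)\lesssim\Lambda^3\Big(V_*\sqrt{\frac{nL}K}+\frac{VL}K\Big).$$

It remains to prove the bound with $n/\sqrt\nu$. A beta variable with mean $u_0$ and strength $\nu_i$ has tail probability at most $e^{-\nu_i\mathrm{kl}(u_0,u)}$ beyond $u$, on either side of its mean (Dümbgen, 1998). Here $\mathrm{kl}$ is the Bernoulli divergence, and $\mathrm{kl}(u_0,u)\ge(\sqrt u-\sqrt{u_0})^2$. So the square roots of the endpoints of $P_i$ differ by $O(\sqrt{\Lambda/\nu})$. A witness always exists, and thus $g_{k,t}\lesssim\sqrt{y_k\Lambda/\nu}$. Substituting this into (12) and using (11) completes the proof. □

## 7 LOWER BOUNDS

### 7.1 Regret Bound

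In this section, all items have the prior $\mathrm{Beta}(\alpha,\beta)$, whose standard deviation is $\sigma=\sqrt b/\nu$.

**Theorem 5.** *There is an absolute constant $C$ such that the following hold for all $L\ge2K$, all $n$, and every policy.*

1. *In the DCTR, if $b\ge C\ell$, then $R(n)\gtrsim L\sqrt b\,F\big(\frac KL,\frac{nK}{L\nu}\big)$.*
2. *The same holds in the CM if also $\alpha/\nu\le1/(8K)$.*
3. *In the DCM, if $b\ge C\log(eL)$, $\alpha/\nu\le1/(8\max\{1,V\})$, and $\nu\ge\frac{nK}L\log(eL)$, then $R(n)\gtrsim nV\sigma/\sqrt{\log(eL)}$.*

For the priors in the first two claims with $b\ge C\ell^4$, Algorithm 1 is therefore within a constant factor of the Bayes-optimal policy at every horizon.

Let $\kappa=1$ in the DCTR and $\kappa=K$ in the CM, and take $\alpha/\nu=1/(8\kappa)$. Once $\nu/(\kappa\ell^4)$ exceeds a constant, the worst-case optimal regret over regular priors of strength $\nu$ has exact order

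$$L\sqrt{\nu/\kappa}\;F\Big(\frac KL,\frac{nK}{L\nu}\Big).$$

At $\nu=nK/L$, this is $\sqrt{KLn/(\kappa\ell)}$.

In the DCM, let $nK/(L(1+V))$ exceed a large constant. Take the prior with mean $1/(8\max\{1,V\})$ and strength $\max\{\nu,\frac{nK}L\log(eL)\}$. It has $\eta\ge1/2$, and it forces

$$R(n)\gtrsim\frac{V_*}{\log(eL)}\min\Big\{\frac n{\sqrt\nu},\sqrt{\frac{nL}K}\Big\}.$$

So the leading term of Theorem 4 is optimal up to logarithms, for every $v$.

### 7.2 Proof of Theorem 5

**Step 1: Reduction to prefixes.** Reveal the attractions of all displayed items, which only helps the agent. Let $N_i^k$ count the rounds with item $i$ in the first $k$ positions. Let $\lambda_i^k$ be the $k$-th largest of $(\theta_j)_{j\ne i}$. Centering all attractions at $\theta_{(k)}$, then at $\theta_{(k+1)}$, and averaging gives

$$R^k:=\sum_t\sum_{j\le k}(\theta_{(j)}-\theta_{I_t(j)})\ge\frac12\sum_i\Big[N_i^k(\lambda_i^k-\theta_i)_++(n-N_i^k)(\theta_i-\lambda_i^k)_+\Big]. \tag{14}$$

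In the DCTR, the regret is $R^K$. In the other models, let $Q_*=1-\mu_{I_*}$ and $h_k(u)=-\log(1-v_ku)$. We have $Q_t-Q_*\ge Q_*\log(Q_t/Q_*)$ and $(h_k-h_{k+1})'\ge v_k-v_{k+1}$. Summation by parts shows that the regret is at least $Q_*\sum_k(v_k-v_{k+1})R^k$.

Let $\bar\ell=\ell$ in claims 1 and 2, and $\bar\ell=\log(eL)$ in claim 3. Write $\theta_i=\Theta(Z_i)$. By Lemma 6(e), for $|z|,|z'|\le4\sqrt{\bar\ell}$,

$$\Theta'(z)\asymp\sigma,\qquad\chi^2\big(\mathrm{Ber}(\Theta(z'))\,\|\,\mathrm{Ber}(\Theta(z))\big)\lesssim(z-z')^2/\nu. \tag{15}$$

To control $Q_*$, let $\mathcal G=\{\sum_kv_k\theta_{(k)}\le1/2\}$, and let $\mathcal G_i\supseteq\mathcal G$ be the same event with item $i$ removed. By Lemma 6(a), $\sqrt{\nu\theta_i}$ is 1-Lipschitz in $Z_i$, so it is at most $\sqrt\alpha+1+|Z_i|$. The $k$ largest $Z_i^2$ have expected sum $O(k\log(eL/k))$. For large $C$, Markov's inequality therefore gives $\mathbb P(\mathcal G)\ge0.95$. Moreover, $Q_*\ge1/4$ on $\mathcal G_i\cap\{Z_i\le4\sqrt{\bar\ell}\}$. In the DCTR, let $\mathcal G$ and $\mathcal G_i$ be sure events.

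**Step 2: One item.** Fix $k$, with $k=K$ in claims 1 and 2. Let $p=k/L$, $l=\log(e/p)$, $x=np/\nu$, and $z^*=\Theta^{-1}(\lambda_i^k)$. The variable $\bar\Phi(z^*)$ is the $k$-th smallest of $L-1$ uniforms and has mean $p$. By Markov's inequality, it exceeds $4p/3$ with probability at most $3/4$, and it is below $p/10$ with probability at most $1/10$. So

$$\mathcal H_i=\mathcal G_i\cap\{p/10\le\bar\Phi(z^*)\le4p/3\}$$

has probability at least $0.1$. On it, $z^*+1\asymp\sqrt l$, $z^*\le2\sqrt l$, and $\varphi\asymp p\sqrt l$ within distance $2/\sqrt l$ of $z^*$.

Condition on $(\theta_j)_{j\neq i}$ in $\mathcal H_i$. Let $n_k(z)$ be the mean of $N_i^k$ given $Z_i=z$, and let

$$r=\int_{|z|\le4\sqrt l}\big[n_k(z)(z^*-z)_++(n-n_k(z))(z-z^*)_+\big]\varphi(z)\,dz.$$

Item $i$ contributes at least a constant times $\sigma r$ to (14), also after weighting by $Q_*$.

The Bretagnolle–Huber inequality states that $\mathbb E_PY+\mathbb E_{P'}(1-Y)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for $Y\in[0,1]$. With the divergence decomposition (Lattimore and Szepesvári, 2020) and (15), it gives

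$$\frac{n_k(z)+n-n_k(z')}n\ge\frac12\exp\big(-C'n_K(z)(z-z')^2/\nu\big). \tag{16}$$

By the definition of $r$, there are $z\in[-2,-1]$ and $z'\in[z^*+l^{-1/2},z^*+2l^{-1/2}]$ with

$$n_k(z)\lesssim r/\sqrt l,\qquad n-n_k(z')\lesssim r\sqrt l/p. \tag{17}$$

**Step 3: Claim 3.** We have $\sum_iN_i^K=nK$. So in expectation, at least $L/20$ items satisfy both $\mathcal H_i$ and $\mathbb E[N_i^K\mid(\theta_j)_{j\ne i}]\le20nK/L$. For these items, Markov's inequality lets us choose $z$ in (17) with $n_K(z)\lesssim nK/L$ as well. The exponent in (16) is then $O(1)$, so $r\gtrsim np/\sqrt l$. Sum over $i$ and $k$, using $\sum_k(v_k-v_{k+1})k=V$.

**Step 4: Claims 1 and 2, weak priors.** We use that $y\gtrsim ue^{-C'y}$ implies $y\gtrsim\log(1+u)$. Substituting (17) into (16), with $y=r\sqrt\ell/\nu$ and $u=x$, gives $r\gtrsim\nu\log(1+x)/\sqrt\ell$.

Next apply (16) to $z^*-h$ and $z^*+h$, for $h\le\ell^{-1/2}$. The numerator on its left side is at least a constant times $\nu h^{-2}\log(1+nh^2/\nu)$. Since $n/(\nu\ell)\ge x$,

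$$r\gtrsim p\sqrt\ell\int_0^{1/\sqrt\ell}\frac\nu h\log\Big(1+\frac{nh^2}\nu\Big)dh\gtrsim\nu p\sqrt\ell\,(\log x)_+^2.$$

Summing over the items proves both claims, unless $x\le1$ and $\tau=\min\{\ell,\log(e/x)\}$ exceeds a large constant.

**Step 5: Claims 1 and 2, strong priors.** In the remaining case, we must show $R(n)\gtrsim nK\sigma\tau/\sqrt\ell$. We may assume that $R(n)\le nK\sigma\tau/\sqrt\ell$. Define $z_1<z_2$ by $\bar\Phi(z_1)=pe^{\tau/4}$ and $\bar\Phi(z_2)=pe^{\tau/8}$. Then $z_1\asymp\sqrt\ell$ and $z_2-z_1\asymp\tau/\sqrt\ell$.

By Markov's inequality, $\mathcal G'=\mathcal G\cap\{\theta_{(K+1)}\ge\Theta(z_2)\}$ has probability at least $3/4$. It is contained in $\mathcal G_i'=\mathcal G_i\cap\{\lambda_i^K\ge\Theta(z_2)\}$, which is independent of item $i$. Let

$$\tilde n(z)=\frac1L\sum_i\mathbb E[N_i^K\mathbb 1\{\mathcal G_i'\}\mid Z_i=z].$$

By (14) and our assumption, some $z\in[-1,0]$ has $\tilde n(z)\lesssim np\tau/\ell$.

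Let $s=\min\{n,\lceil\nu/\ell\rceil\}$. The statistic $\min\{N_i^K,s\}/s$ lies in $[N_i^K/n,1]$, and it depends on item $i$ only through its first $s$ attractions. For $z'\in[z_1,2\sqrt\ell]$, their likelihood ratio between $z'$ and $z$ has second moment $O(1)$, by (15). The Cauchy–Schwarz inequality gives

$$\tilde n(z')\lesssim n\sqrt{\tilde n(z)/s}\lesssim n\sqrt{\tau\max\{p,x\}}\lesssim n\sqrt\tau\,e^{-\tau/2}.$$

So the expected number of displays on $\mathcal G'$ with $Z_i>z_1$ is at most

$$nL\big(O(p\sqrt\tau e^{-\tau/4})+\bar\Phi(2\sqrt\ell)\big)\le nK/4.$$

At least $nK/2$ expected displays on $\mathcal G'$ thus have $Z_i\le z_1$. By (14), each costs at least a constant times $\sigma(z_2-z_1)$. □

## 8 RELATED WORK

Table 1 compares leading worst-case terms.

| Model | Work | Regret |
|---|---|---|
| DCTR, CM | Kveton et al. (2022) | $O(\sqrt{KLn}\log n)$ |
| DCTR | Audibert et al. (2014), minimax | $O(\sqrt{KLn})$ |
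| DCTR | This work, beta priors | $\Theta(\sqrt{KLn/\ell})$ |
| CM | Vial et al. (2022), minimax | $\tilde\Theta(\sqrt{Ln})$ |
| CM | This work, beta priors | $\Theta(\sqrt{Ln/\ell})$ |
| DCM | Katariya et al. (2016), Kveton et al. (2022) | $e^{O(K)}\,\tilde O\big(\sum_k(v_k-v_{k+1})\sqrt{kLn}\big)$ |
| DCM | This work | $\tilde\Theta(V_*\sqrt{Ln/K})$ |

*Table 1: Regret bounds for large $n$. The DCM rows assume attractions bounded away from one.*

For $K=1$, Lai (1987) found the asymptotic $\log^2n$ Bayes regret. His confidence levels depend on the ratio of sample size to horizon, and our $\delta_i$ applies this idea to the prior sample size. Atsidakou et al. (2023) proved finite-time upper bounds by integrating gap-dependent bounds over the prior, as we do in (9). They noted the absence of finite-time logarithmic lower bounds, which Theorem 5 provides. Bubeck and Liu (2013) proved $O(\sqrt{Ln})$ for all priors. Bayati et al. (2020) gave finite-time lower bounds for many arms, when the prior has substantial mass near one. Running minima of indices go back to Weber (1992).

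In the CM, matching displayed items to optimal ones is due to Kveton et al. (2015). Both they and Combes et al. (2015) observed that the order of a list affects learning. Vial et al. (2022) showed that hard instances have attractions of order $1/K$, and that accounting for variance removes $\sqrt K$.

The DCM bounds of Katariya et al. (2016) and Kveton et al. (2022) reduce the problem to the CM, which causes their exponential factor. Their algorithms need only the order of the $v_k$, while ours uses the values. Exploring in low positions appears in Combes et al. (2015) and Lagrée et al. (2016). The latter also normalize clicks by examination probabilities, which are known constants in their model.

## 9 CONCLUSIONS

We gave matching upper and lower bounds on the value of a beta prior in three click models. Our algorithms know the horizon, and we make no claim about Thompson sampling. Constant-factor tightness is proved only when $b$ is at least of order $\log^4(eL/K)$. In the DCM, it remains open to remove the logarithms and $1/\eta$, and to handle unknown satisfaction probabilities.

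## A TECHNICAL LEMMAS

The notation is that of Section 4.3, for a single item.

**Lemma 6.** *Let $\alpha,\beta\ge1$. Write $\theta=\Theta(Z)$, with $\Theta$ increasing and $Z$ standard normal. Let $T=\psi\circ\Theta$ and $G=\sqrt{\nu\Theta(1-\Theta)}$. Then:*

*(a) $T'\le\nu^{-1/2}$.*

*(b) $|G(z)-\sqrt b|\le1+|z|$, and so $\sqrt\nu\,\omega(\Theta(z))\le B(z)$.*

*(c) $T'(z)\gtrsim\omega(\Theta(z))/B(z)$.*

*(d) The density $f$ of $\psi(\theta)$ is $O(\sqrt\nu)$.*

*(e) If $1+|z|\le\sqrt b/2$, then $G(z)\asymp\sqrt b$, $T'(z)\asymp\nu^{-1/2}$, and $\Theta'(z)\asymp\sqrt b/\nu$.*

*Proof.* We have $f\propto\sin^{2\alpha-1}\cos^{2\beta-1}$, so $(-\log f)''\ge2\nu-2\ge\nu$. By the contraction theorem of Caffarelli (2000), the increasing map from a standard normal to such a density is $\nu^{-1/2}$-Lipschitz. This is (a). Hence $G=\frac12\sqrt\nu\sin2T$ is 1-Lipschitz, and $\mathbb EG(Z)^2=b$ gives (b).

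Differentiation verifies that for all $\alpha,\beta>0$,

$$\sqrt{u(1-u)}\,f(\psi(u))=2\nu\,\mathrm{Cov}(\theta,\mathbb 1\{\theta>u\}). \tag{18}$$

By (a), $\nu\Theta'(z)\le2G(z)\le2G(0)+2|z|$. So $2G(0)Z+Z|Z|-\nu\Theta(Z)$ is nondecreasing in $Z$, and has nonnegative covariance with $\mathbb 1\{Z>z\}$. Therefore (18), at $u=\Theta(z)$, is at most a constant times $(G(z)+1+|z|)\varphi(z)$. Equivalently,

$$T'(z)=\frac{\varphi(z)}{f(T(z))}\gtrsim\frac1{\sqrt\nu}\cdot\frac{G(z)}{G(z)+1+|z|}.$$

With (a) and (b), this gives (e). Replacing $G$ by the smaller $\sqrt\nu\,\omega$ gives (c). At the mode of $f$, we have $G^2=\nu(2\alpha-1)(2\beta-1)/(2\nu-2)^2\ge1/8$, which gives (d). □

**Lemma 7.** *For any beta prior:*

*(a) If $u\le U(0)$, then $\mathbb P(\Gamma<u<\theta)\le\min\{\delta,\ 2\delta\,\mathbb P(\theta\le u)\}$.*

*(b) For all $u$, $s$, and $\varepsilon>0$,*
$$\mathbb P\big(U(s)\ge u,\ \psi(\theta)\le\psi(u)-\varepsilon\big)\le\big(1+\mathbb P(\theta>u)/\delta\big)e^{-s\varepsilon^2/2}.$$

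*Proof.* (a) At the first $s$ with $U(s)<u$, the posterior probability of $\theta>u$ is at most $\delta$. So $\mathbb P(\Gamma<u<\theta)\le\delta\,\mathbb P(\Gamma<u)$. Now use $\mathbb P(\Gamma<u)\le\mathbb P(\Gamma<u<\theta)+\mathbb P(\theta\le u)$.

(b) Let $\psi(u')=\psi(u)-\varepsilon$, which we may assume is positive. Consider the likelihood ratio test between $\mathrm{Ber}(u')$ and $\mathrm{Ber}(u)$ on $s$ samples. Its errors are at most the Hellinger affinity $\cos^s\varepsilon\le e^{-s\varepsilon^2/2}$. By monotonicity, the same holds for all $\theta\le u'$ and $\theta>u$. Let $A$ be the event that the test chooses $u'$. On $U(s)\ge u$, the posterior probability of $\theta>u$ is at least $\delta$. So the probability in (b) is at most $\mathbb P(A^c,\theta\le u')+\mathbb P(A,\theta>u)/\delta$. □

**Lemma 8.** *If an item is not regular, then $\mathbb EM+\mathbb EX\lesssim\log^2(en)$.*

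*Proof.* By Lemma 7(a) and the definition of $U(0)$, we have $\mathbb P(\Gamma<u<\theta)\le2\delta$ for all $u$. Integrating over $\psi(u)$ gives $\mathbb EW\lesssim\delta$, so $\mathbb EM\lesssim1$.

Let $c=\log(4n)$. For $s\ge1$, apply Lemma 7(b) with $\varepsilon=4\sqrt{c/s}$, on an $\varepsilon$-grid of values of $\psi(u)$. This gives $\mathbb P(D_s>2\varepsilon)\le1/n$. These events and the term $s=0$ contribute $O(1)$ to $\mathbb EX$. The other terms sum to at most a constant times $c^2+\omega(\theta)\min\{c/\Delta,\sqrt{cn}\}$. By (18), $\omega(u)f(\psi(u))\le2\min\{\alpha,\beta\}\le2$. Integrating over $\Delta>0$ gives $O(c^2)$. □

**Lemma 9.** *If $t\ge1$ and $tp\le1$, then $F(tp,tx)\lesssim tF(p,x)$.*

*Proof.* Let $l=\log(e/p)$ and $l'=l-\log t$. If $tx\le1$, then $F(tp,tx)/(tx)=(l'-(\log(x/p))_+)/\sqrt{l'}$, which is nonincreasing in $t$.

If $x\ge1$, use $l\le l'(1+\log t)$ and $tp\,l'\le1$. The first term of $F$ grows by a factor of at most $(1+\log t)^{3/2}$. The second becomes at most $2tp\sqrt l\log^2x+2(1+\log t)^{5/2}/\sqrt l$. Both are $O(tF(p,x))$.

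The case $x<1<tx$ follows by composing these two cases. □
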